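# The communication cost of network partitioning by light local protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many bits must cross the edges of a network in order to split it into two clusters of prescribed sizes, when nodes do not initially know who their neighbours are. The network is a Stochastic Block Model (SBM) with a fixed ratio of cluster sizes, common expected degree $d$ and signal-to-noise ratio $s=d\theta^2$. Protocols have at most $n^{0.1}$ rounds and may use unlimited computation and central coordination. We call a protocol light if all but $n^{0.8}$ edges carry at most $\frac14\log_2 n$ bits. For $\log n\le d\le n^{o(1)}$ and $s$ above a constant, we show that the optimal average number $b$ of bits per edge among light protocols satisfies $1+b=\Theta(1+\log n/s^2)$. Hence a light protocol can achieve almost exact recovery with $O(nd)$ bits if and only if $s=\Omega(\sqrt{\log n})$. For constant degree, equal clusters and $d\theta^4<1$, light protocols need $\Omega(n\log n)$ bits to beat a random guess. Without lightness, the same per-edge lower bounds hold for the busiest edge.**

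## I. Introduction

Network partitioning is a basic task in data analysis and distributed systems, and on large networks one wants methods in which nodes talk only to their neighbours. There are three main families of such methods. The first iterates linear operations such as averaging or random walks [2, 3]. The second consists of belief propagation and its linearisations [4, 5, 6]. The third optimises an energy by local moves, like the Metropolis algorithm [7] and the size-preserving swap algorithm of Avrachenkov and Mironov [1].

The standard analyses of the first two families use every edge at least logarithmically many times. In [1] it is shown that, on the mean-field SBM, work $O(nd\omega)$ suffices for almost exact recovery, with $\omega\to\infty$ arbitrarily slowly. The authors observe a slow initial phase of symmetry breaking on the true SBM and ask for theory in that model. We study whether any local method can achieve such a nearly linear cost on the true SBM.

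The closest lower bounds restrict other resources. Algorithms of radius $o(\log n)$ cannot find the clusters of a sparse SBM [8]. Finding a planted eigenvector of constant strength needs $\Omega(\log n)$ full matrix-vector products [9]. Bounded-memory message passing on trees is weaker than belief propagation [10]; see also [11] for a related noise threshold. Bounds on rounds do not bound total communication, because a protocol may leave most edges idle in most rounds.

Leaving edges idle does help, and we determine by how much. For light protocols and $\log n\le d\le n^{o(1)}$, symmetry breaking costs of order $\log n/s^2$ bits per edge, up to an additive constant. This gives a new threshold $s\asymp\sqrt{\log n}$. It lies strictly between the thresholds for almost exact recovery ($s\to\infty$) and exact recovery ($s\asymp\log n$). Above it the mean-field cost of [1] is attainable. Below it no light protocol attains that cost.

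Several ideas are borrowed. Our algorithm is a noisy power method [12]. The counting argument in Section IV is a causal form of the star-edge entropy inequality [13], combined with the cut-and-paste property of protocols [14]. Section V adapts the light and heavy pairs of Kahn and Szemerédi [15]. Section VI contains an analogue of correlation decay for factors of i.i.d. [16].

## II. SBM and local protocols

Fix $\alpha\ge1$ and let the blocks have sizes $n_1=n/(1+\alpha)$ and $n_2=\alpha n_1$. We encode their labels by $\sqrt\alpha$ and $-1/\sqrt\alpha$, so the law $\pi$ of a random label has mean $0$ and variance $1$. A *configuration* is a labelling with these block sizes. The ground truth $x$ is a uniformly random configuration, and edges are drawn independently with

$$\mathrm P(\{u,v\}\in E)=\frac dn(1+\theta x_ux_v),\qquad 0<\theta<1.$$

These are the assortative models with equal expected degrees considered in [1]. Put $s=d\theta^2$. The *overlap* of a configuration $\sigma$ is $\operatorname{ov}=\langle\sigma,x\rangle/n$.

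Each node numbers its incident edges, called its *ports*, in a uniformly random order. Each edge is oriented at random, and each port knows its *role*, tail or head. A *protocol* runs for $R$ rounds. In odd rounds every tail sends one bit to its head, and in even rounds the direction is reversed.

The bits sent and the output $\sigma$ may depend arbitrarily on shared coins, on all degrees and roles, and on everything received so far at *all* ports. Thus shared memory, global counters and central pairing of nodes for swaps are free. Only the matching between ports is hidden.

The *transcript* of an edge is the string of bits it has carried. We encode the transcripts by any prefix-free code, common to all edges, which may even be chosen after the run. The *load* of an edge is the length of its codeword, and $b$ is the average load. In particular, idle rounds can be made almost free.

An edge is *overloaded* if its load exceeds $\frac14\log_2n$. A run is *light* if at most $n^{0.8}$ edges are overloaded. Informally, this excludes exchanging node names on a large scale.

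Logarithms without a base are natural, and w.h.p. means with probability $1-o(1)$.

**Theorem II.1.** *Fix $\alpha\ge1$. There are $c,C,s_0>0$ such that the following holds for $\log n\le d\le n^{o(1)}$.*

1) *Let $s\ge1$, and consider any protocol with $R\le n^{0.1}$. W.h.p., if the run is light and $1+b\le c\log n/s^2$, then $|\operatorname{ov}|\le n^{-c}$.*
2) *Let $s\ge s_0$. Algorithm 1 below takes $O(\log n\log\log n)$ rounds. W.h.p. its run is light, it has $b\le C(1+\log n/s^2)$, and it mislabels at most $Cn/s$ nodes (up to exchanging the blocks if $\alpha=1$).*

**Theorem II.2.** *Let $\alpha=1$, and fix $d>1$ and $\theta$ with $d\theta^4<1$. There is $c>0$ such that, for any protocol with $R\le n^{0.1}$, w.h.p. $|\operatorname{ov}|\le(\log n)^{-c}$ whenever one of the following holds:*

1) *the run is light and $b\le c\log n$;*
2) *$b\le c\log\log n$, with no condition on the loads.*

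A run that is not light has an overloaded edge. So in every successful run, light or not, some edge has load at least $c\log n/s^2-1$ in the setting of Theorem II.1, and at least $c\log n$ in that of Theorem II.2. Load $O(\log n)$ suffices to exchange names and then apply a centralised algorithm such as [5]. For bounded $s$, this trivial method therefore has optimal maximum load up to a constant factor.

## III. Description of the algorithm

The algorithm breaks the symmetry on a subgraph with $O(n/s)$ nodes and then spreads the result. Let $A$ be the adjacency matrix. We choose large constants $K$, $J$, $\Lambda$, $s_0$, in this order.

**Algorithm 1**

1. Put $N=\lceil\Lambda n/s\rceil$. Fix disjoint sets $U_0,\dots,U_{J-1}$ of $N$ nodes, indexed modulo $J$, with union $U$. Each node tells its neighbours which set it lies in, if any.
2. Put $d_U=(1+\alpha)dJN/n$. Nodes of $U$ with more than $2d_U$ neighbours in $U$ announce this. Let $A'$ be the adjacency matrix on $U$ without their edges. Let $M_t$ be the $U_{t+1}\times U_t$ block of $\frac{2n}{\theta dN}(A'-\frac dn\mathbf 1\mathbf 1^T)$.
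3. Let $y_0$ have independent $\mathcal N(0,\log^2n)$ entries on $U_0$, and put $t_0=\lceil10\log\log n\rceil$.
4. For $t=0,1,\dots$, stop if $t=\lceil2\log n\rceil$, or if $t>t_0$ and $\|y_t\|\ge\sqrt N$. Otherwise each $v\in U_t$ rounds $y_t(v)$ without bias to an adjacent integer $\hat y_t(v)$. If $\sum_{t_0<r\le t}y_r(v)^2>K\log n$, then $v$ is *silenced* and uses $\hat y_t(v)=0$ instead. It sends $\hat y_t(v)$ to its neighbours in $U_{t+1}$, which compute $y_{t+1}=M_t\hat y_t$.
5. Extend the last $y_t$ by zeros, and twice apply $y\leftarrow(A-\frac dn\mathbf1\mathbf1^T)\operatorname{sign}(y)$.
6. Return a configuration maximising $|\langle\sigma,y\rangle|$, found by sorting.

We use two known bounds that hold w.h.p.: $\|A'-\mathrm EA_U\|\le C\sqrt{d_U}$ [17], and $\|A-\mathrm EA\|\le C\sqrt d$ when $d\ge\log n$ [18]. Here $A_U$ is $A$ restricted to $U$, and expectations are conditional on $x$.

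*Proof of Theorem II.1, part 2.* Condition on these bounds and on $\|x|_{U_t}\|^2=(1+o(1))N$. Writing $x$ also for its restrictions, we have
$$M_t=\tfrac2Nxx^T+E_t,\qquad\|E_t\|\le\beta:=C\sqrt{J/\Lambda},$$
and $\beta$ is as small as we wish.

Write $\hat y_t=y_t+\xi_t-k_t$. Here $\xi_t$ is the rounding error, and $k_t$ equals $y_t+\xi_t$ on the set $Z_t$ of silenced nodes and zero elsewhere. Define
$$z_0=y_0,\quad z_{t+1}=E_t(z_t+\xi_t),\quad w_t=y_t-z_t,\quad \rho_0=0,\quad\rho_{t+1}=\tfrac2N\langle x,\hat y_t\rangle .$$
Then $w_{t+1}=\rho_{t+1}x+E_t(w_t-k_t)$.

*Noise.* W.h.p., for all $t$ and $v$,
$$|\langle x,z_t+\xi_t\rangle|\le\sqrt N\log^2n,\qquad |z_t(v)|\le\log^2n,\qquad\sum_{t>t_0}z_t(v)^2\le\tfrac K4\log n .$$
The first two bounds follow from Gaussian tails and Azuma's inequality. For the third, any unit linear combination of the $z_t(v)$, $t>t_0$, is sub-Gaussian with an absolute constant, because the coefficients of earlier errors decay like powers of $\beta$. A union bound over $v$ and a net of size $5^{\lceil2\log n\rceil}$ proves it for an absolute $K$. Also $\|z_t\|\le3\beta\sqrt N$ for $t>t_0$.

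*Start.* No node is silenced up to time $t_0$, so
$$\rho_{t_0}=\langle l_0,y_0\rangle+\sum_{r<t_0}\langle l_r,\xi_r\rangle,\qquad l_r=\tfrac2NM_r^T\cdots M_{t_0-2}^Tx .$$
By backward induction, $l_r$ makes an angle $O(\beta)$ with $x$, and $\|l_{r-1}\|\ge1.5\|l_r\|$. The sum therefore has standard deviation $O(\|l_0\|)$, while the first term is Gaussian with standard deviation $\|l_0\|\log n$. Hence w.h.p. $|\rho_{t_0}|\ge\|l_0\|>\log^3n/\sqrt N$.

*Growth.* Let $\rho^*_t=\max_{r\le t}|\rho_r|$. We show by induction that, until the loop stops,
$$\|w_{t+1}-\rho_{t+1}x\|\le C\beta\rho_t^*\sqrt N,\qquad|\rho_{t+1}-2\rho_t|\le C\beta\rho^*_t+\frac{2\log^2n}{\sqrt N}.\tag{1}$$
The first bound at the previous step gives $\|w_t\|\le2\rho_t^*\sqrt N$, so (1) is immediate for $t\le t_0$. When $|\rho_t|$ first exceeds $\log^3n/\sqrt N$ it equals $\rho_t^*$. From then on, (1) multiplies it by a factor in $[1.5,3]$ at each step.

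For $t>t_0$, a silenced node has $\sum_{t_0<r\le t}w_r(v)^2>\frac K4\log n$. Geometric growth gives $|Z_t|\le C\rho_t^2N/(K\log n)$, and so $\|k_t\|\le C|\rho_t|\sqrt N$. Since $|\rho_t|\le2$ before stopping,
$$|\langle x,k_t\rangle|\le C\sqrt{|Z_t|}\,\|k_t\|=o(|\rho_t|N).$$
This proves (1) at the next step.

*End.* The loop thus stops before time $2\log n$, with $|\rho_t|\ge\frac12$ and $\|y_t/\rho_t-x\|\le C\beta\sqrt N$. Hence $|\langle x,\operatorname{sign}y_t\rangle|\ge cN$. The first multiplication in step 5 gives a multiple of $x$ with relative error $O(\Lambda^{-1/2})$. The second gives relative error $O(s^{-1/2})$.

All configurations have the same norm, so $\min_\pm\|\sigma\pm x\|^2\le Cn/s$. If $\alpha>1$, every entry of $\sigma+x$ is bounded away from zero, which excludes the wrong sign for large $s$.

*Cost.* Steps 1, 2 and 5 use $O(1)$ bits per edge. Step 4 w.h.p. uses $O(JN^2d/n)=O(nd/s^2)$ edges. Encode an integer $k$ with $O(\log(2+|k|))$ bits. Every integer sent is w.h.p. polylogarithmic, so each iteration fits into $O(\log\log n)$ rounds, and the first $t_0$ iterations cost $o(\log n)$ bits per edge.

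After that, an edge carries $O(J^{-1}\log n)$ integers whose squares sum to $O(K\log n)$. By concavity they cost $O(J^{-1}\log(JK)\log n)$ bits. For large $J$ no edge is overloaded, and $b=O(1+\log n/s^2)$. □

## IV. Reduction to a single node

We now show that a typical node behaves as if its neighbours were independent and followed one common strategy.

The *state* of a port is $\omega=(x,x',\tau)$. Here $x$ is the label of its owner, $x'$ is the label at the other end, and $\tau$ is the role followed by the transcript. A bar denotes the same data seen from the other end.

A *strategy* $g$ chooses the next bit at random, given the owner's label and the current $\tau$. Let $g(\tau|x)$ be the product of the probabilities of the bits that the owner sent along $\tau$. Two strategies generate the law
$$\nu(g,g')(x,x',\tau)=\tfrac12\pi(x)\pi(x')(1+\theta xx')\,g(\tau|x)\,g'(\bar\tau|x').$$

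The *star* of a node consists of its label, its port states and its output. Its *view* is the star without any labels.

Define a law $Q(\kappa,g)$ on stars as follows. The centre has label $x\sim\pi$ and Poisson$(d)$ ports. Independently, each port gets a uniform role and a neighbour with label law $\pi(x')(1+\theta xx')$. The neighbours play $g$ independently. The centre chooses its bits and output by a randomised rule $\kappa$, using its label and its current view. The rule is *blind* if it ignores the label.

The *port measure* of a star law gives $\omega$ the mass $d^{-1}\mathrm E\#\{\text{ports in state }\omega\}$. Distances between laws are in total variation.

**Proposition IV.1.** *Let $1\le d\le n^{o(1)}$ and $R\le2n^{0.1}$, and let $\theta$ be bounded away from $1$. For a run put*
$$\varepsilon=n^{-0.2}+\#\{\text{overloaded edges}\}/n,\qquad\delta=Cd^C\varepsilon^c .$$
*W.h.p. there are a strategy $g$, a blind rule $\kappa$ and a rule $\kappa^*$ such that $Q=Q(\kappa,g)$, $Q^*=Q(\kappa^*,g)$ and $\nu=\nu(g,g)$ have the following properties:*

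1) *the port measure of $Q^*$ is exactly $\nu$, and $Q^*$ is within $\delta$ of $Q$;*
2) *$|\operatorname{ov}-\mathrm E_Q[\sigma x]|\le\delta$, where $\sigma$ is the output of the centre;*
3) *each partial transcript has a default next bit, and there are $\eta_r\ge0$ with $\sum_r\eta_r\le b$, such that under $\nu$ a non-default bit occurs during an interval $I$ of rounds with probability at most $\delta+\sum_{r\in I}\eta_r$.*

*Proof.* Fix the coins, and let $m$ be the number of edges.

*Step 1: summaries.* After each round, group the edges by their transcripts so far. *Freeze* any group with fewer than $\sqrt n$ edges. The *record* of an edge is its transcript with all bits after its freezing replaced by zeros. In this proof, stars are formed from records.

At most $n^{1/4}$ codewords have length at most $\frac14\log_2 n$. So at most $n^{3/4}$ frozen edges are not overloaded, and the number $h$ of frozen edges is at most $n\varepsilon$.

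Let $m_{xx'\tau}$ count the edges with tail label $x$, head label $x'$ and record $\tau$. Put $m_{xx'}=\sum_\tau m_{xx'\tau}$ and $\lambda_{xx'}=\frac{nd}2\pi(x)\pi(x')(1+\theta xx')$. The *summary* $S$ consists of these counts and the overlap. W.h.p.
$$|m_{xx'}-\lambda_{xx'}|\le n^{0.6}\quad\text{for all }x,x'.\tag{2}$$

Under (2) there are at most $L=O(Rd\sqrt n)$ distinct records, and at most $\exp(n^{0.7+o(1)})$ summaries. So w.h.p. the summary satisfies (2) and has probability at least $\exp(-n^{0.8})$. Fix such an $S$. Let $P_S$ be the law of the star of a uniformly random node, conditional on $S$.

Let $\hat g(\tau|x,x')$ be the strategy given by the empirical frequencies of bits, extended arbitrarily to unseen histories. It is temporarily allowed to depend on both labels. For a tail state,
$$\hat g(\tau|x,x')\,\hat g(\bar\tau|x',x)=m_{xx'\tau}/m_{xx'}.$$

*Step 2: comparison with independent neighbours.* Consider a reference experiment on $n$ stars whose labels, degrees and roles are drawn independently as in the definition of $Q$. Every neighbour plays $\hat g$, and the centres are run by the protocol. When a group freezes, its tails and heads are matched uniformly. The protocol then simulates those edges internally and records zeros on them. If the numbers of tails and heads in a group ever differ, it sends zeros from then on.

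Take an outcome of the true experiment with summary $S$, consisting of all stars and the matching of frozen ports. At most $\prod_{\tau\text{ not frozen}}\prod_{x,x'}m_{xx'\tau}!$ oriented, port-numbered graphs produce it. Each has probability, jointly with the labels, at most
$$(n+1)\,e^{-nd/2+Cd^2}\prod_v\frac{\pi(x_v)}{\deg(v)!}\prod_{uv\in E}\frac{d(1+\theta x_ux_v)}{2n}.$$
The reference probability of the same outcome is
$$e^{-nd}\prod_v\frac{\pi(x_v)}{\deg(v)!}\prod_{uv\in E}\frac{d^2\pi(x_u)\pi(x_v)(1+\theta x_ux_v)^2}{4}\prod_{x,x',\tau}\Big(\frac{m_{xx'\tau}}{m_{xx'}}\Big)^{m_{xx'\tau}}\prod_{\tau\text{ frozen}}\frac1{m_\tau!},$$
where $m_\tau=\sum_{x,x'}m_{xx'\tau}$. We have $m_\tau!\le4^{m_\tau}\prod_{x,x'}m_{xx'\tau}!$. By Stirling's formula and (2), the ratio of the true to the reference probability is at most
$$(n+1)e^{Cd^2}4^h(end)^{4L}\prod_{x,x'}\exp\Big(\lambda_{xx'}-m_{xx'}+m_{xx'}\log\frac{m_{xx'}}{\lambda_{xx'}}\Big)\le e^{Cn\varepsilon}.$$
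Hence the true law conditioned on $S$ has relative entropy at most $Cn\varepsilon$ with respect to the reference law.

Apply the chain rule. Reveal first the degrees and roles, then the incoming bits and new matchings round by round, and finally the labels. Discard the nonnegative terms for the matchings.

In the reference experiment, the outgoing bits and the matchings use no labels. So each remaining reference kernel is a product over nodes, whose factors depend only on the node's own view. By superadditivity and convexity of relative entropy, each remaining term is at least $n$ times the corresponding term for $P_S$.

Let $\kappa$ be the conditional law, under $P_S$, of the outgoing bits and the output given the current view. It is blind. The chain rule for a single star now gives
$$\mathrm{KL}(P_S\,\|\,Q(\kappa,\hat g))\le C\varepsilon .$$

*Step 3: removing the second label.* Suppose two star laws are at distance $\delta'$, one has Poisson$(d)$ degree, and the other has total port mass $1+O(n^{-1/3})$. Applying Cauchy–Schwarz to their common part shows that their port measures differ by $O(\sqrt{\delta'}+n^{-1/3})$.

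By (2), the port measure of $P_S$ is $(1+O(n^{-1/3}))\nu(\hat g,\hat g)$. That of $Q(\kappa,\hat g)$ is $\nu(g,\hat g)$, where $g$ is the strategy induced on a tagged port by a centre with Poisson$(d)$ other ports. This $g$ depends only on the owner's label.

By Pinsker's inequality and symmetry, both $\nu(g,\hat g)$ and $\nu(\hat g,g)$ are within $\delta_1=C\varepsilon^{1/4}$ of $\nu(\hat g,\hat g)$. The product of their densities relative to $\nu(\hat g,\hat g)$ is the density of $\nu(g,g)$. Since $(1-uv)_+\le(1-u)_++(1-v)_+$ for $u,v\ge0$, the law $\nu$ is within $2\delta_1$ of $\nu(\hat g,\hat g)$.

The same inequality, applied to all ports of a star, shows that $Q$ is within $3d\delta_1$ of $Q(\kappa,\hat g)$. This proves 2). It also shows that the port measure $\nu(g',g)$ of $Q$, where $g'$ is the induced strategy, is within $\delta_2=C\sqrt{d\delta_1}$ of $\nu$.

*Step 4: exact consistency.* Put
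$$\ell(\tau)=\min_{j\ge0}\frac{g(\tau_{\le j}|x)}{g'(\tau_{\le j}|x)}\le1,\qquad u(\tau)=g'(\tau|x)\,\ell(\tau)\le g(\tau|x).$$
The rule $\kappa^*$ runs $\kappa$ internally and draws a uniform threshold in $[0,1]$ for each port. It relays bits faithfully on that port until $\ell$ would fall below the threshold.

From that round on, it sends a bit $o$ after history $\tau$ with probability proportional to $g(\tau o|x)-u(\tau o)$. It continues the internal conversation with a simulated neighbour, whose label is drawn from its conditional law given $x$ and the transcript so far.

Given $x$, the internal view has the same law as under $Q$. By induction on the rounds, a history has weight $u$ with the port still faithful and weight $g-u$ otherwise. So the induced strategy is exactly $g$.

Moreover $Q^*\ge Q\prod_i\ell(\tau_i)$, with the product over the ports. Stopping when $\ell$ first falls below $1-z$ shows that this event has $\nu(g',g)$-probability at most $\delta_2/z$. Taking $z=\sqrt{\delta_2}$, the distance between $Q$ and $Q^*$ is at most $2d\sqrt{\delta_2}$. This proves 1).

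*Step 5: defaults.* Let the default be the majority next bit among records with the given prefix. Let $\eta_r$ be the fraction of records that depart from it in round $r$. Each departure at least halves the group of the edge. So $\sum_r\eta_r$ is at most the empirical entropy of the transcripts in bits, which is at most $b$ by Kraft's inequality. Since $\nu$ is within $\delta$ of the empirical law of the records, 3) follows. □

We fix some notation for the next two sections. The letter $\zeta$ denotes error terms bounded by $Cd^C\varepsilon^c$. Norms of functions of a port are taken under $\nu$, and norms of functions of a star under $Q^*$.

We use Burkholder's inequality [19]. For $1<p<\infty$, a Hilbert-valued martingale $X$ starting at zero, with quadratic variation $[X]$, satisfies $\|X\|_p\asymp\|[X]^{1/2}\|_p$ with constants depending only on $p$.

Write $g(\tau|x)=g^\circ(\tau)(1+a(\tau)x)$, and put $a_t(\tau)=a(\tau_{\le t})$. Let $\nu^\circ$ be $\nu$ without the factor $1+\theta xx'$. The two laws are within constant factors of each other. Under $\nu^\circ$, the process $a_t=\mathrm E[x|\tau_{\le t}]$ is a bounded martingale with $a_0=0$. It measures what the owner of a port has revealed about its label.

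**Proposition IV.2.** *Let $t'<t$ and $\eta=\sum_{t'<r\le t}\eta_r$. There is a function $\chi(\tau)\in[0,1]$ with $\mathrm E_\nu\chi\le C(\eta+\delta)$ such that*
$$(a_t-a_{t'})^2\le C\chi\,\big(a_t^2+\mathrm E_\nu[a_t^2|\tau_{\le t'}]\big).\tag{3}$$

*Proof.* Draw an independent $\nu^\circ$-continuation $\tilde\tau$ of $\tau_{\le t'}$. Then $a_t-a_{t'}$ is the average over $\tilde\tau$ of $a_t(\tau)-a_t(\tilde\tau)$. This difference vanishes unless $\tau$ or $\tilde\tau$ has a non-default bit in $(t',t]$. Let $\chi$ be the probability of that event given $\tau$, and apply Cauchy–Schwarz. □

## V. Communication cost for growing degree

Let $d\ge\log n$. We may assume $s^2\le c_0d$ for a small constant $c_0$, since otherwise part 1 of Theorem II.1 is vacuous for $c\le c_0$. In particular $\theta$ and $d\theta^4$ are small.

Let $\mathcal G$ be the event that the centre has degree at most $8d$. It fails with probability at most $1/n$. Define
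$$\mu_t=\mathrm E_Q[x\mid\text{view at time }t],\qquad F_t=\mu_t^2\mathbf 1_{\mathcal G},\qquad W_t=\mathbf 1_{\mathcal G}\sum_ia_t(\bar\tau_i)^2 .$$
Our potential is $\Phi_t=\|W_t\|_2$. We will show that doubling it costs of order $1/s^2$ bits per edge.

We use one elementary fact. For bounded $u,w$ with $|uw|\le\frac12$, the mean of a law proportional to $\pi(x)(1+ux)(1+wx)$ is
$$\frac{u+w+uw\,\mathrm E_\pi x^3}{1+uw}=u+O(|w|).\tag{4}$$

**Proposition V.1.** *We have $\|F_t\|_2\le C\theta^2\Phi_t+\zeta$.*

*Proof.* Work under $Q$, conditionally on the degree, and reveal the incoming bits one at a time. Let $x_i$ be the label behind port $i$. The posterior of the labels is proportional to
$$\pi(x)\prod_i\pi(x_i)(1+\theta xx_i)(1+a(\bar\tau_i)x_i).$$
Let $y_i$ be the posterior mean of $x_i$. Then $y=(y_i)$ is a vector martingale.

The function $\mathrm E[x|x_i,\text{view}]$ is affine in $x_i$, has slope $O(\theta)$ by (4), and is unchanged by a bit received on port $i$. Hence $[\mu]\le C\theta^2[y]$. Two further applications of (4) give $y_i^2\le C(a(\bar\tau_i)^2+\theta^2\mu^2)$. Burkholder's inequality with $p=4$ now yields, under $Q$,
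$$\|F_t\|_2\le C\theta^2\|W_t\|_2+Cd\theta^4\|F_t\|_2 .$$
Absorb the last term and pass to $Q^*$. □

For a function $F$ of the star, define its projection $F^{[r]}(\tau)$ by requiring
$$d\,\mathrm E_\nu[F^{[r]}f]=\mathrm E_{Q^*}\Big[F\sum_if(\tau_i)\Big]$$
for all functions $f$ of $\tau_{\le r}$. It is the conditional mean of $F$ given the history of a tagged port, so it is a martingale in $r$.

**Proposition V.2.** *Let $F,H\ge0$ be functions of the view that vanish outside $\mathcal G$. Let $\chi(\tau)\in[0,1]$ have mean at most $\eta$. Then, for any $r,r'$,*
$$\mathrm E_\nu\big[\chi\,F^{[r]}(\tau)H^{[r']}(\bar\tau)\big]\le C\big(\sqrt\eta+d^{-1/2}\big)\|F\|_2\|H\|_2 .$$

*Proof.* Let $\Gamma(F,H)$ be the same expectation without $\chi$. We first prove two bounds on $\Gamma$.

For these bounds, the martingale property lets us assume $r=r'$. We then replace $F$ and $H$ by their conditional means given the centre's label and its view at time $r$.

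Let $\varphi(\omega)$ be the conditional mean of $F$ given the state of a tagged port at time $r$. Let $\psi(\omega)$ be that of $H$ given $\bar\omega$. Then $\varphi$ does not depend on $x'$, and $\psi$ does not depend on $x$. Given $\tau$, the law of $(x,x')$ is within a constant factor of the product of its marginals. So $\Gamma\le C\,\mathrm E_\nu[\varphi\psi]$.

Let $\varphi_j,\psi_j$ be the Doob martingales of $\varphi,\psi$, with both labels and the role revealed at time zero. Then $\varphi_0\le C\|F\|_1$ and $\|\varphi\|_2\le C\|F\|_2$, and likewise for $\psi$.

*First bound.* Let $\varphi^{\rm in}$ be the sum of the increments of $\varphi_j$ over the rounds in which the port listens. Incoming bits on different ports are conditionally independent, so the variables $\varphi^{\rm in}(\omega_i)$ are orthogonal. Therefore
$$d\|\varphi^{\rm in}\|_2^2=\mathrm E\Big[F\sum_i\varphi^{\rm in}(\omega_i)\Big]\le\|F\|_2\sqrt d\,\|\varphi^{\rm in}\|_2 .$$
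The same holds for $\psi$ at the other end. In every round one of the two ends listens. Summing the covariances of the increments gives
$$\Gamma(F,H)\le C\|F\|_1\|H\|_1+Cd^{-1/2}\|F\|_2\|H\|_2 .\tag{5}$$

*Second bound.* Suppose $F,H\le1$, with means $u,v$. Factor $\varphi=\varphi_0L^{\rm out}L^{\rm in}$ by collecting the ratios $\varphi_j/\varphi_{j-1}$ over speaking and listening rounds, with $0/0=1$. The product $\prod_iL^{\rm in}(\omega_i)$ has mean one, so Jensen's inequality gives
$$d\,\mathrm E[\varphi\log L^{\rm in}]\le u\log(1/u).$$
Also $\mathrm E[\varphi/L^{\rm in};\varphi>0]\le\mathrm E\varphi$. The function $\log L+1/L-1$ is nonnegative, and bounded away from zero for $L>2$. Hence
$$\mathrm E[\varphi;L^{\rm in}>2]\le Cd^{-1}u\log(1/u),$$
and similarly for $\psi$.

Where both incoming factors are at most $2$, the product $\varphi\psi$ is at most $4\varphi_0\psi_0$ times the two outgoing factors. These factors move in different rounds, so their product is a martingale starting at one. Thus
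$$\Gamma(F,H)\le Cuv+Cd^{-1}\big(u\log(1/u)+v\log(1/v)\big).\tag{6}$$

*Summation.* Return to the original $F$ and $H$, normalised by $\|F\|_2=\|H\|_2=1$. Assume $\eta\le1$ and put $M=\min(\eta^{-1/2},\sqrt d)$. By (5), the parts $F\mathbf1_{F>M}$ and $H\mathbf1_{H>M}$ contribute $O(1/M)$.

Cut the rest of $F$ into the level sets $\{0<F\le1\}$ and $\{2^{i-1}<F\le2^i\}$, with probabilities $u_i$, so that $\sum_i4^iu_i\le5$. Define $v_j$ from $H$ in the same way.

The projections of the indicators of the level sets sum to at most one. So the pairs with $2^{i+j}\le M$ contribute at most $M\eta$. By (6), the other pairs contribute at most
$$\frac CM\sum_{i,j}4^{i+j}u_iv_j+\frac{CM}d\sum_i2^i\Big(u_i\log\frac1{u_i}+v_i\log\frac1{v_i}\Big)\le\frac CM+\frac{CM}d .$$
All these terms are $O(\sqrt\eta+d^{-1/2})$. □

**Proposition V.3.** *For $t'<t$ and $\eta=\sum_{t'<r\le t}\eta_r$,*
$$\sqrt{\Phi_t}\le\sqrt{\Phi_{t'}}+\Big(Cs\big(\sqrt\eta+d^{-1/2}\big)\Phi_{t-1}\Big)^{1/2}+\zeta .\tag{7}$$

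*Proof.* Put $F=F_{t-1}$. For a given port let $r\in\{t-1,t\}$ be its last speaking round, or $0$ if there is none. Then $a_t(\tau)=a_r(\tau)$.

Under $Q$, the history $\tau_{\le r}$ is conditionally independent of $x$ given the view at time $t-1$. Hence $\mathrm E_\nu[x|\tau_{\le r}]$ and $(\mu_{t-1}\mathbf1_{\mathcal G})^{[r]}$ are bounded functions at $L^1$ distance at most $\zeta$. By (4), the first equals $a_r(\tau)+O(\theta|a_r(\bar\tau)|)$. Jensen's inequality gives
$$a_t^2\le C(F^{[t-1]}+F^{[t]})+e,\qquad\|e\|_2\le C\theta^2\|a_t^2\|_2+\zeta .$$
Taking norms gives $\|a_t^2\|_2\le C\|F\|_2+\zeta$. So, by (3), the function $D=(a_t-a_{t'})^2$ satisfies
$$D\le C\chi\,(F^{[t']}+F^{[t-1]}+F^{[t]})+e',\qquad\|e'\|_2\le C\theta^2\|F\|_2+\zeta .$$

Let $Y=\mathbf1_{\mathcal G}\sum_iD(\bar\tau_i)$. Proposition V.2 and $d\theta^2\le\sqrt d$ give
$$\|Y\|_2^2=d\,\mathrm E_\nu[D(\tau)Y^{[t]}(\bar\tau)]\le\Big(C(d\sqrt\eta+\sqrt d)\|F\|_2+\zeta\Big)\|Y\|_2 .$$
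Finally $\sqrt{W_t}\le\sqrt{W_{t'}}+\sqrt Y$. Take $L^4$ norms and apply Proposition V.1. □

*Proof of Theorem II.1, part 1.* Cut the rounds into consecutive blocks, ending a block as soon as its sum of $\eta_r$ exceeds $c_0/s^2$. There are at most $1+s^2b/c_0$ blocks.

Consider a block that starts after time $t'$. Before its last round, (7) gives
$$\sqrt{\Phi_t}\le\sqrt{\Phi_{t'}}+\tfrac12\sqrt{\Phi_{t-1}}+\zeta ,$$
so $\Phi_t+\zeta$ grows by at most a constant factor. In its last round $t$, inequality (7) applied to that round alone gives a further factor of at most $C(1+s\sqrt{\eta_t})\le Ce^{s^2\eta_t}$.

Since $\Phi_0=0$, we obtain $\Phi_R\le\zeta e^{C(1+s^2b)}$. By Propositions IV.1 and V.1,
$$|\operatorname{ov}|\le C\,\mathrm E_Q|\mu_R|+\delta\le Cd^C\varepsilon^ce^{Cs^2b}.$$
In a light run $\varepsilon\le2n^{-0.2}$. Since $d=n^{o(1)}$, the claim follows. □

## VI. Communication cost for constant degree

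Now let $\alpha=1$, $d>1$ and $d\theta^4<1$. Constants may depend on $d$ and $\theta$. Choose $p_*\in(2,3)$ such that $\rho=d^{1-1/p_*}$ satisfies $\theta^2\rho<1$. Before applying Proposition IV.1, append one idle round to the protocol.

To cover the whole range $d\theta^4<1$ we must look beyond one star. Start from an edge with state law $\nu$. At each free end attach, independently, a $Q^*$-star seen from a tagged port with the required state, and repeat. This produces a Poisson Galton–Watson tree.

Attaching a star replaces the factor $g$ on its tagged port by the rule $\kappa^*$ and one factor $g$ for each new neighbour. Hence, given the shape and labels of any finite-depth part of the tree, its inner nodes run $\kappa^*$ and its boundary nodes play $g$.

The state of a directed edge is the state of its sender's port. Let $u\to v$ be the initial edge, with state $\omega$. Let $A_kf$ be the sum of $f$ over the edges behind $u$ that point towards $u$ and have their sender at distance $k$ from $u$. Put $A_0f=f(\omega)$ and $Bf=\mathrm E[A_1f|\omega]$.

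By construction $B^kf=\mathrm E[A_kf|\omega]$. Moreover
$$\langle h,Bf\rangle=d^{-1}\,\mathrm E_{Q^*}\sum_{i\ne j}h(\omega_j)f(\bar\omega_i),\tag{8}$$
so the adjoint of $B$ is $B$ conjugated by the bar.

**Proposition VI.1.** *For $2\le p<p+\gamma\le p_*$ and $\ell\ge1$,*
$$\|A_\ell f\|_p\le C\gamma^{-C}\ell^2\big(d^\ell\|f\|_{3/2}+\rho^\ell\|f\|_{p+\gamma}\big).$$

*Proof.* Here $\lesssim$ hides factors $C\gamma^{-C}$. When we compose several estimates, we share the gap $\gamma$ among them.

*A crude bound.* The generation size $N_k=A_k1$ satisfies $\|N_k\|_r\le Crd^k$, since $N_k/d^k$ has an exponential moment uniformly in $k$. For $r=p+\gamma/2$ we have
$$|A_kf|\le N_k^{1-1/r}(A_k|f|^r)^{1/r},\qquad \mathrm EA_k|f|^r=\mathrm E[|f(\bar\omega)|^rN_k].$$
Hölder's inequality gives, for $1\le p\le3$,
$$\|A_kf\|_p\lesssim d^k\|f\|_{p+\gamma}.\tag{9}$$

*Three projections.* Decompose $f=P_0f+P_Sf+P_Lf$ along its Doob martingale. Here $P_0f$ is the conditional mean given the labels and the role. The terms $P_Sf$ and $P_Lf$ sum the increments over speaking and listening rounds. These are orthogonal projections, bounded on $L^p$ for $\frac32\le p\le4$, and the bar exchanges $P_S$ and $P_L$.

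If $f=P_Sf$, then $A_kf$ is a martingale driven by the bits of the boundary nodes, with quadratic variation $A_k[f]$. For $p\ge2$, apply Burkholder's inequality and (9) with exponent $p/2$. For $p<2$, first use $(A_k[f])^{p/2}\le A_k([f]^{p/2})$. This gives, for $\frac32\le p\le3$,
$$\|B^kP_Sf\|_p\lesssim d^{k/\min(p,2)}\|f\|_{p+\gamma}.\tag{10}$$

Write $B^jf=c_j+u_j+r_j$ according to $P_0,P_S,P_L$. By (9),
$$\|c_j\|_\infty\le C\|B^jf\|_1\le Cd^j\|f\|_{3/2}.$$
By duality, (10) gives $\|r_j\|_p\lesssim\rho^j\|f\|_{p+\gamma}$.

In (8), martingales driven by incoming bits on different ports are centred and orthogonal. Hence $B$ maps the range of $P_S$ into itself, and
$$u_{j+1}=Bu_j+P_SB(c_j+r_j).$$
Iterating this with (9), (10) and $\sqrt d<\rho<d$, we obtain
$$\|B^kf\|_p\lesssim(k+1)\big(d^k\|f\|_{3/2}+\rho^k\|f\|_{p+\gamma}\big).\tag{11}$$

*From $B^\ell$ to $A_\ell$.* With $h_j=B^{\ell-j-1}f$,
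$$A_\ell f=B^\ell f+\sum_{j<\ell}(A_{j+1}h_j-A_jBh_j).$$
Given the first $j$ generations, the $j$-th summand is a sum of independent centred variables, one for each edge of generation $j$. Let $w(\omega)=\mathrm E[|A_1h_j-Bh_j|^p\mid\omega]^{1/p}$. By Burkholder's and Minkowski's inequalities and (9), that summand has $L^p$ norm at most
$$C\|A_jw^2\|_{p/2}^{1/2}\lesssim d^{j/2}\|h_j\|_{p+\gamma/2}.$$
Now apply (11) and sum over $j$. □

Let $q_t=\mathrm E_{\nu^\circ}a_t^2$. The next statement says that information cannot be concentrated on a small set of edges.

**Proposition VI.2.** *We have $\|a_{t+1}^2\|_2\le Cq_t+\zeta$.*

*Proof.* Let $V=[a]_t$. Take the tree behind $u\to v$ up to depth $\ell$, with $v$ and the nodes at depth $\ell$ playing $g$.

Replace $\kappa^*$ by $\kappa$ at the inner nodes. The change in total variation is at most the expected sum of $(1-Q/Q^*)_+$ over their stars, which is at most $C^\ell\zeta$ by (9). Reweight both laws by the bounded factor $1/(1+\theta x_ux_v)$. This makes $x_v$ independent of $x_u$ and turns $\nu$ into $\nu^\circ$.

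In the reweighted blind model, let $X$ be the posterior mean of $x_u$ given the shape and all transcripts up to time $t$. The posterior is an Ising model on the tree, with boundary fields $\operatorname{atanh}a_t$. The map $z\mapsto\operatorname{atanh}(\theta\tanh z)$ is $\theta$-Lipschitz, and $a\mapsto\operatorname{atanh}(\theta a)$ is $C\theta$-Lipschitz. Revealing the boundary bits one at a time therefore gives
$$[X]\le C\theta^{2\ell}A_\ell V .$$

Bit $t+1$ on the edge $uv$ adds no information on $x_u$. Test $x_u$ against $\operatorname{sign}(a_{t+1})|a_{t+1}|^{2p-1}$ in both models, and apply the inequalities of Hölder and Burkholder. For $2\le p\le3$ this gives
$$\|a_{t+1}^2\|_p\le C\theta^{2\ell}\|A_\ell V\|_p+C^\ell\zeta .\tag{12}$$
Changing models is legitimate for the unbounded variable $A_\ell V$, because its sixth moment is at most $C^\ell$ in both. Indeed, given the shape, each of its summands is the quadratic variation of a bounded martingale after a bounded change of measure.

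We also have $\|V\|_p\le C\|a_{t+1}^2\|_p$. Choose $2<p_1<p_2<\dots<p_*$ with $p_{j+1}-p_j=c/j^2$. Combine (12) with Proposition VI.1, taking $\ell=\lceil C'\log(j+1)\rceil$ for a large constant $C'$. Since $\theta^2\rho<1$,
$$\|V\|_{p_j}\le(j+1)^C\big(\|V\|_{3/2}+\zeta\big)+\tfrac12\|V\|_{p_{j+1}} .$$
As $\|V\|_3\le C$, iteration gives $\|V\|_{p_1}\le C\|V\|_{3/2}+\zeta$. Interpolating $L^{3/2}$ between $L^1$ and $L^{p_1}$, we get
$$\|V\|_{p_1}\le C\|V\|_1+\zeta\le Cq_t+\zeta .$$
Finish by applying (12) with $\ell=1$ and $p=2$, followed by (9). □

*Proof of Theorem II.2.* Let $t'<t$ and $\eta=\sum_{t'<r\le t}\eta_r$. By (3), Cauchy–Schwarz and Proposition VI.2,
$$q_t-q_{t'}=\mathrm E_{\nu^\circ}(a_t-a_{t'})^2\le C\sqrt\eta\,q_{t-1}+\zeta .$$
Cut the rounds into blocks as in Section V, now with a small constant threshold. There are $O(1+b)$ blocks, and each multiplies $q_t+\zeta$ by at most a constant. So $q_R\le\zeta e^{Cb}$.

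The posterior mean of the centre under $Q$ is at most $C\sum_i|a_R(\bar\tau_i)|$ in absolute value. Hence
$$|\operatorname{ov}|\le C\sqrt{q_R}+\zeta\le C\varepsilon^ce^{Cb}.$$
A light run has $\varepsilon\le2n^{-0.2}$, which proves the first case. In any run with $O(n)$ edges, Markov's inequality gives $\varepsilon\le n^{-0.2}+Cb/\log n$, which proves the second. □

## VII. Conclusion and Future Research

For protocols with at most $n^{0.1}$ rounds we have shown the following:

- for $\log n\le d\le n^{o(1)}$ and $s\ge s_0$, the optimal value of $1+b$ among light protocols has order $1+\log n/s^2$, for any fixed ratio of cluster sizes;
- in that range, light protocols reach almost exact recovery with $O(nd)$ bits exactly when $s=\Omega(\sqrt{\log n})$;
- for constant degree, equal clusters and $d\theta^4<1$, light protocols need $\Omega(n\log n)$ bits;
- unlimited computation and central coordination do not change these orders.

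The results have the following limitations:

- they bound communication, not the running time of a machine that can read node names;
- without lightness, the logarithmic lower bounds apply only to the busiest edge, and our bound on total communication is $\Omega(n\log\log n)$, in the setting of Theorem II.2 only;
- we do not analyse the fully sequential swap algorithm of [1], whose simulations concern $s\asymp\log n$.

The main open question is whether lightness can be removed from the bounds on total communication. Other natural directions are degrees between a constant and $\log n$, unequal clusters at constant degree, and more than two clusters.
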